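# Each half of ψ-mixing implies interlaced ρ-mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that every lower ψ-mixing sequence and every upper ψ-mixing sequence is interlaced ρ-mixing. Neither the Markov property, nor stationarity, nor a mixing rate is assumed. More precisely, $\rho_n^*\le C\min(1-\psi_n',\psi_n^*-1)^c$ for absolute constants $C,c>0$. For a strictly stationary sequence it is enough that $\psi'_m>0$ at a single lag. As a consequence, a centered, square integrable, strictly stationary sequence that satisfies either half of ψ-mixing obeys the weak invariance principle whenever the variance of its partial sums tends to infinity.

## 1. Introduction

### 1.1 Motivation and background

Longla (2015) proved that a copula-based Markov chain is lower ψ-mixing when the density of the absolutely continuous part of its copula is bounded below by a positive constant. This covers every mixture that contains the independence copula. He also showed, with the Fréchet family, that such chains need not be ψ-mixing. Upper ψ-mixing of copula-based chains was later studied by Longla, Mous-Abou and Ngongo (2021).

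Lower ψ-mixing is useful here because of a theorem of Bradley (1997): a lower ψ-mixing *Markov chain* is interlaced ρ-mixing. The interlaced condition gives central limit theorems under second moments with no mixing rate (Bradley, 1992).

We remove the Markov assumption. Bradley (2005, Section 2.3) asked where interlaced ρ-mixing lies among the classical conditions for general sequences, and Bradley (2015) recorded the question as open even under full ψ-mixing. We show that either of the two inequalities that make up ψ-mixing is enough. One cannot in general pass to an underlying chain: Berbee and Bradley (1984) constructed an upper ψ-mixing sequence that is not an instantaneous function of a Harris chain.

### 1.2 Definitions

Let $X=(X_k,k\in\mathbb Z)$ be a sequence of random variables, not necessarily stationary. Write $X_S=(X_k,k\in S)$, and let $\rho(\cdot,\cdot)$ denote the maximal correlation.

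**Definition.** For $n\ge1$, let
$$\psi_n'=\inf\frac{P(A\cap B)}{P(A)P(B)},\qquad \psi_n^*=\sup\frac{P(A\cap B)}{P(A)P(B)},$$
over all $j$ and all events $A\in\sigma(X_k,k\le j)$ and $B\in\sigma(X_k,k\ge j+n)$ of positive probability. Let
$$\rho_n^*=\sup\{\rho(\sigma(X_S),\sigma(X_T)):\ \operatorname{dist}(S,T)\ge n\}.$$
The sequence is *lower ψ-mixing* if $\psi_n'\to1$, *upper ψ-mixing* if $\psi_n^*\to1$, and *interlaced ρ-mixing* if $\rho_n^*\to0$.

The ψ-mixing condition is the conjunction of the first two. Each of the two implies φ-mixing, and neither implies ψ-mixing (Bradley, 2005, Sections 1.1 and 2.1).

### 1.3 Setup and Results

**Theorem 1 (Either half).** *There are absolute constants $C,c>0$ such that, for every random sequence and every $n\ge1$,*
$$\rho_n^*\le C\,\min(1-\psi_n',\ \psi_n^*-1)^c .$$
*In particular, lower ψ-mixing and upper ψ-mixing each imply interlaced ρ-mixing.*

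**Theorem 2 (One lag).** *Let $X$ be strictly stationary. Suppose that one of the following holds:*

1. *$\psi_m'>0$ for some $m$;*
2. *$X$ is mixing in the ergodic-theoretic sense and $\psi_m^*<\infty$ for some $m$.*

*Then $X$ is interlaced ρ-mixing.*

**Theorem 3 (Invariance principle).** *Under the assumptions of Theorem 2, let $X$ be real valued, centered and square integrable. Put $S_n=X_1+\dots+X_n$ and suppose that $ES_n^2\to\infty$. Then $ES_n^2/n\to\sigma^2\in(0,\infty)$, and $S_{\lfloor nt\rfloor}/(\sigma\sqrt n)$ converges weakly in $D[0,1]$ to standard Brownian motion.*

Theorem 3 is the statement conjectured by Ibragimov and by Iosifescu for φ-mixing sequences (see Bradley, 2005, Section 2.3), under either half of ψ-mixing.

The difficulty in Theorem 1 is that separating two interlaced sets takes arbitrarily many cuts of the time axis, and the hypothesis allows a fixed loss at each cut. We attach to each interval a bounded potential, built from the best cut that can be chosen after seeing the data. We then show that the loss at a suitable cut is at most a multiple of the drop in potential, so that the losses telescope. The use of a bounded, monotone expected maximum is inspired by the tightness argument of Dekking and Host (1991) for branching random walks.

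Section 2 contains the proofs. Section 3 gives two examples in terms of copulas.

## 2. Proofs of the Theorems

### 2.1 Reduction to finite sequences

Let $X_1,\dots,X_N$ take finitely many values, with a joint law $\mu$ that charges every word. Let $S,T$ be a partition of $\{1,\dots,N\}$. Let $Q_x$ be the product of the laws of $(X_1,\dots,X_x)$ and $(X_{x+1},\dots,X_N)$. Consider the conditions
$$\text{(L)}\quad \mu\ge(1+\varepsilon)^{-1}Q_x\ \text{ for all }x,\qquad\qquad \text{(U)}\quad \mu\le(1+\varepsilon)Q_x\ \text{ for all }x .$$

**Proposition 4.** *There are absolute constants $\delta_0,C_0>0$ such that, if $0<\delta\le\delta_0$, $\varepsilon\le\delta^{C_0}$, and (L) or (U) holds, then $\rho(\sigma(X_S),\sigma(X_T))\le2\delta$.*

This implies Theorem 1. By martingale convergence, it suffices to bound the correlation for finite sets $S,T$ at distance at least $n$, with each variable replaced by a finite-valued function of it. Divide $S\cup T$ into maximal runs belonging to the same set, and regard each run as one variable. Consecutive runs are at distance at least $n$. So (L) holds with $1+\varepsilon=1/\psi_n'$, and (U) holds with $1+\varepsilon=\psi_n^*$, whenever these numbers are finite.

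Now replace each letter, independently with a small probability, by a uniform letter. This preserves (L) and (U) and makes every word possible. Apply the proposition and let that probability tend to zero. When $\varepsilon$ is not small, Theorem 1 holds trivially for large $C$.

**Notation.** From now on $C$ denotes absolute constants and $\|\cdot\|=\|\cdot\|_2$. We take $\delta$ small, and $\varepsilon$ smaller than finitely many fixed powers of $\delta$. Put $\varsigma=1$ under (L) and $\varsigma=-1$ under (U). With $m_x=dQ_x/d\mu$, both cases give
$$\varsigma(\mu-Q_x)\ge-\varepsilon Q_x,\qquad \varsigma(m_x-1)\le\varepsilon. \tag{1}$$

An *interval* $J=(c,c']$ has *sites* $c+1,\dots,c'$ and *cuts* $c,\dots,c'$. Empty intervals, with $c=c'$, are allowed. We write $J\subset I$ if every cut of $J$ is a cut of $I$. We write $J<J'$ if the right end of $J$ is at most the left end of $J'$. Let
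$$r(J)=\rho(\sigma(X_{S\cap J}),\sigma(X_{T\cap J})).$$
When an interval $I=(a,b]$ is fixed, all random variables are functions of $X_I$, and
$$\mathcal F_t=\sigma(X_{(a,t]}),\qquad \mathcal S_t=\sigma(X_{S\cap(a,t]}),\qquad \mathcal T_t=\sigma(X_{T\cap(a,t]}).$$

We record three consequences of (1). First,
$$\text{given information from one side of a cut, the law of the other side changes by at most }\varepsilon\text{ in total variation.} \tag{2}$$

Second, the positive measure $\varepsilon Q_x+\varsigma(\mu-Q_x)$ has the same two marginals as $\varepsilon Q_x$. So correlations across a cut are at most $\varepsilon\le1/8$. Let $J_1<\dots<J_{2^j}$, let $y_i$ be a centered function of $X_{J_i}$, and let $Z$ be centered. Repeated halving and duality give
$$\|\operatorname{avg}_i y_i\|^2\le(9/16)^j\operatorname{avg}_i\|y_i\|^2,\qquad \operatorname{avg}_i\|E[Z|X_{J_i}]\|^2\le(9/16)^j\|Z\|^2, \tag{3}$$
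where $\operatorname{avg}_i$ is the arithmetic mean.

Third, define the seminorm
$$\gamma_t(Y)=\big\|E[Y\,|\,\mathcal S_t\vee\sigma(X_{(t,b]})]-E[Y|\mathcal S_t]\big\|\le\|Y\| .$$
Then
$$\gamma_t(Y)\le3\sqrt\varepsilon\,\|Y\|\quad\text{if $Y$ is $\mathcal F_t$-measurable.} \tag{4}$$
Indeed, let $z$ be the difference inside the norm. Let $\nu_1,\nu_2$ be the conditional laws of $X_{(t,b]}$ given $\mathcal F_t$ and given $\mathcal S_t$. By (2) and the Cauchy–Schwarz inequality,
$$|E[z|\mathcal F_t]|=\Big|\int z\,d(\nu_1-\nu_2)\Big|\le\sum_{i=1}^2\Big(2\varepsilon\int z^2d\nu_i\Big)^{1/2}.$$
Hence $\|z\|^2=E[Yz]\le3\sqrt\varepsilon\,\|Y\|\|z\|$.

All statements involving $S$ also hold with $S$ and $T$ interchanged, and with time reversed.

### 2.2 The potential

For an interval $J$ and a cut $x$ of $J$, put $m_x(J)=E[m_x|X_J]$. This is the density of the restriction of $Q_x$ to $\sigma(X_J)$, and it equals 1 at the two ends of $J$. Define
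$$M_J=\max_x\varsigma(m_x(J)-1),\qquad V(J)=EM_J,\qquad U(J)=\min_{\theta\in\mathbb R}\big\{\theta+8\|(M_J-\theta)^+\|\big\}.$$
The last functional is a higher moment risk measure in the sense of Krokhmal (2007).

We have $0\le M_J\le\varepsilon$ and $0\le V\le U\le\varepsilon$. If $J\subset I$, then $M_J\le E[M_I|X_J]$, so $U(J)\le U(I)$. Intervals with at most one site have $U=0$. If $U(I)=0$, then every $m_x(I)$ equals 1, so the variables of $I$ are independent and $r(I)=0$.

**Lemma 5.** *Let $J<J'$ be subintervals of $I$, and let $t=U(I)-\min(U(J),U(J'))$. Then*
$$\|(M_I-U(I))^+\|\le t,\qquad P(M_I\ge U(I)-8t)\ge1/64 .$$

*Proof.* Let $\theta$ be a minimizer for $U(I)$ and put $Z=(M_I-\theta)^+$. If $Z\not\equiv0$, differentiation gives $EZ=\|Z\|/8$, whence $P(Z>0)\ge1/64$. If $Z\equiv0$, the left derivative gives $P(M_I=\theta)\ge1/64$.

By (3), one of the two intervals, say $J$, satisfies $\|E[Z|X_J]\|\le EZ+\frac34\|Z\|=\frac78\|Z\|$. Since $(M_J-\theta)^+\le E[Z|X_J]$,
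$$U(J)\le\theta+7\|Z\|=U(I)-\|Z\|.$$
Thus $\|Z\|\le t$ and $U(I)-8t\le\theta\le U(I)$. Both claims follow. ∎

Let $\lambda\in(1,2^{1/200}]$ be an absolute constant, to be chosen in Lemma 6. By the contraction principle, there is a unique function $\Phi$ on intervals such that
$$\Phi(J)=(1-\lambda^{-1})U(J)+\lambda^{-1}\max_{J'<J''\text{ in }J}\min(\Phi(J'),\Phi(J'')). \tag{5}$$
It satisfies $0\le\Phi\le U$ and increases under inclusion. For fixed $I$, define the *deficit* of $J\subset I$ by
$$d(J)=d_I(J)=U(I)-\Phi(J)\ \ge\ U(I)-U(J).$$
By (5), $J$ contains intervals $J'<J''$ with deficits at most $\lambda d(J)$. Iterating, we obtain the splitting property:
$$\text{every }J\subset I\text{ contains intervals }J_1<\dots<J_{2^j}\text{ with }d(J_i)\le\lambda^jd(J). \tag{6}$$

In Sections 2.3–2.5 we fix $I=(a,b]$ with $U(I)>0$. Then all deficits are positive. Otherwise (6), for large $j$, would produce an empty interval of deficit zero, whereas empty intervals have deficit $U(I)$.

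### 2.3 Dependence across an interval of small deficit

For $W=(c,c']\subset I$, put $\mathcal L_W=\sigma(X_{(a,c]})$ and $\mathcal R_W=\sigma(X_{(c',b]})$. Write the joint law of these two σ-fields as $\pi_W+\Delta_W$, where $\pi_W$ is the product of their laws. On $\mathcal L_W\vee\mathcal R_W$, define
$$\zeta_W=\big(\varsigma(d\pi_W/d\mu-1)\big)^+,\qquad D(W)=\|\zeta_W\|_{3/2}.$$
The measure $\zeta_W\mu$ is one of the two Jordan parts of $\Delta_W$, and these parts have the same marginals. So, for $u$ measurable with respect to $\mathcal L_W$ or $\mathcal R_W$,
$$\int|u|\,d|\Delta_W|\le2D(W)\|u\|_3. \tag{7}$$
Consequently, if $u$ is $\mathcal L_W$-measurable and $v$ is $\mathcal R_W$-measurable,
$$|\operatorname{Cov}(u,v)|\le2D(W)\min\big(\|u\|_\infty\|v\|_3,\ \|u\|_6\|v\|_6\big). \tag{8}$$

For $w\subset I$, let $\tau_w$ be the first cut attaining the maximum in $M_w$. It is a function of $X_w$. Put
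$$\hat m_w=m_{\tau_w}(I),\qquad q(w)=E\hat m_w=1+\varsigma V(w).$$
Then $\varsigma(\hat m_w-q(w))\le M_I-V(w)$, and for every random variable $\Theta$,
$$E[\hat m_w\Theta]=\sum_x\int_{\{\tau_w=x\}}\Theta\,dQ_x. \tag{9}$$

Let $X',X''$ be independent copies of $X$. Let $N_w$ be the number of cuts $x$ of $w$ such that the word formed by $X'$ up to $x$ and $X''$ after $x$ has $\tau_w=x$. Write $E[N_w|X']=n_w(X')$ and $E[N_w|X'']=n_w'(X'')$. The functions $n_w,n_w'$ depend only on the sites of $w$ and have mean $q(w)$. By (9),
$$E[\hat m_w\Theta]=E[n_w\Theta]\quad\text{for $\mathcal L_w$-measurable }\Theta. \tag{10}$$
Moreover,
$$n_w=\sum_xE\big[m_x(w)1_{\{\tau_w=x\}}\,\big|\,X_{w\cap(a,x]}\big],$$
and the variables inside these conditional expectations are nonnegative with sum at most 2. The dual form of Doob's inequality gives $\|n_w\|_6\le12$. The same holds for $n_w'$.

Given $w_1<\dots<w_{2^j}$, a bar will denote the average over these intervals. Interpolating between (3) and the $L^6$ bound,
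$$\|\bar n-\bar q\|_3+\|\bar n'-\bar q\|_3\le C2^{-j/5}. \tag{11}$$

**Lemma 6.** *For a suitable absolute $\lambda$, every $W\subset I$ satisfies*
$$D(W)\le Cd(W),\qquad \|(M_I-V(W))^+\|\le Cd(W).$$

*Proof.* Define the finite numbers
$$A=\max_W\frac{U(I)-V(W)}{d(W)},\qquad B=\max_W\frac{D(W)}{d(W)}.$$
Lemma 5 and (6) give
$$\|(M_I-V(W))^+\|\le(2+A)\,d(W). \tag{12}$$
It remains to bound $A$ and $B$. Until $\lambda$ is chosen, constants do not depend on it. Fix $W=(c,c']$, and choose $W_1<W_2<W_3$ in $W$ with deficits at most $\lambda^2d(W)$.

*Step 1: $B\le C(1+A)$.* Choose $w_1<\dots<w_{2^j}$ in $W_2$ with deficits at most $\lambda^{j+2}d(W)$. Let $\bar m$ be the average of the $\hat m_{w_i}$. Let $\Xi\ge0$ be $\mathcal L_W\vee\mathcal R_W$-measurable and vanish where $\zeta_W=0$. By (9),
$$E[\bar m\,\Xi]=E\big[\bar N\,\Xi(X'_{(a,c]},X''_{(c',b]})\big].$$
The integrand involves $X'$ only outside $W_1$, and $X''$ only outside $W_3$. Write $\pi_i=\pi_{W_i}$ and $\Delta_i=\Delta_{W_i}$. Integrating against $(\pi_1+\Delta_1)\otimes(\pi_3+\Delta_3)$ gives
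$$E[\bar m\,\Xi]=\bar q\int\Xi\,d\pi_W+T_1+T_3+T_{13},$$
where the subscripts indicate the factors $\Delta$.

Let $\Xi'$ and $\Xi''$ be obtained by integrating out the right and the left argument of $\Xi$, respectively. Since $\Delta_1$ and $\Delta_3$ have zero marginals,
$$T_1=\int(\bar n-\bar q)\,\Xi'\,d\Delta_1,\qquad T_3=\int(\bar n'-\bar q)\,\Xi''\,d\Delta_3 .$$
Put $R_j=2^{-j/5}\|\Xi\|_\infty(D(W_1)+D(W_3))$. By (7) and (11), $|T_1|+|T_3|\le CR_j$. The term $T_{13}$ is treated separately in the two cases.

Under (L), we have $\Delta_i\ge-\varepsilon\pi_i$. Therefore
$$\Delta_1\otimes\Delta_3\ge-\varepsilon\,(|\Delta_1|\otimes\pi_3+\pi_1\otimes|\Delta_3|).$$
Using (7) and (11) again, $-T_{13}\le CR_j+2\varepsilon\Lambda(\Xi)$, where
$$\Lambda(\Xi)=\int\Xi'\,d|\Delta_1|+\int\Xi''\,d|\Delta_3|\le4\|\Xi\|_3\,(D(W_1)+D(W_3)).$$
The last inequality uses $\pi_W\le2\mu$.

Under (U), put $\Lambda=0$. Let $1+\ell_i$ be the density of the law of $(X_{(a,c]},X_{w_i})$ with respect to the product of its marginals. Define $\ell_i'$ likewise for $(X_{w_i},X_{(c',b]})$, and $\ell$ for $(X_{(a,c]},X_{W_2})$. These functions are bounded in absolute value by 1. Since $|\ell_i\ell_i'|\le\ell_i^2+\ell_i'^2$,
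$$|T_{13}|\le\|\Xi\|_\infty\operatorname{avg}_i\Big(\int n_{w_i}\ell_i^2+\int n'_{w_i}\ell_i'^2\Big),$$
with integrals taken under the product laws. By (7),
$$\int n_{w_i}^2\ell_i^2\le\int n_{w_i}^2\,d|\Delta_1|\le CD(W_1).$$
By (3), applied for each value of $X_{(a,c]}$,
$$\operatorname{avg}_i\int\ell_i^2\le(9/16)^j\int\ell^2\le2(9/16)^jD(W_1).$$
The Cauchy–Schwarz inequality, and the same estimates for $\ell_i'$, give $|T_{13}|\le CR_j$.

In both cases,
$$\varsigma\Big(\int\Xi\,d\pi_W-E\Xi\Big)=E[\zeta_W\Xi],\qquad \varsigma E[(\bar m-\bar q)\Xi]\le\|(M_I-\bar V)^+\|\,\|\Xi\|.$$
Since $\bar q\ge1/2$, it follows from (12) that
$$\tfrac12E[\zeta_W\Xi]\le(2+A)\lambda^{j+2}d(W)\|\Xi\|+CR_j+2\varepsilon\Lambda(\Xi). \tag{13}$$

Suppose $D(W)>0$ and take $\Xi=(\zeta_W/D(W))^{1/2}$. Then $\|\Xi\|_3=1$ and $E[\zeta_W\Xi]=D(W)$. Let $\Xi_0=\Xi1_{\{\Xi\le1\}}$, and let $\Xi_i=\Xi1_{\{2^{i-1}<\Xi\le2^i\}}$ for $i\ge1$. These satisfy $\|\Xi_i\|^2\le2^{1-i}$ and $\|\Xi_i\|_\infty\le2^i$. Apply (13) to $\Xi_i$ with $j=j_0+10i$, and sum over $i$. Since $\Lambda$ is linear,
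$$D(W)\le C\lambda^{j_0}(2+A)\,d(W)+C(2^{-j_0/5}+\varepsilon)B\,d(W).$$
For a large absolute $j_0$ and small $\varepsilon$, this proves Step 1.

*Step 2: $A\le C$.* Lemma 5, applied in $W_1$, shows that the event
$$G=\{M_{W_1}\ge U(I)-18d(W)\}$$
has probability at least $1/64$. This time choose $w_1<\dots<w_{2^j}$ in $W_3$, with deficits at most $\lambda^{j+2}d(W)$.

We bound $M_W$ from below by using the cut $\tau_{W_1}$ on $G$ and the cut $\tau_{w_i}$ off $G$. Averaging over $i$, and using (10), (8) and (11),
$$\begin{aligned}V(W)&\ge E[M_{W_1}1_G]+\varsigma E[(\bar n-1)1_{G^c}]\\&\ge P(G)\,(U(I)-18d(W))+P(G^c)\,\bar V-C2^{-j/5}D(W_2).\end{aligned}$$
Together with Step 1, this gives
$$A\le18+\tfrac{63}{64}\lambda^{j+2}A+C2^{-j/5}(1+A).$$
Choose $j$ with $C2^{-j/5}\le1/256$. Then choose $\lambda$ with $\frac{63}{64}\lambda^{j+2}\le\frac{127}{128}$. We obtain $A\le C$. ∎

The next lemma allows conditioning on the $S$-variables inside the gap.

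**Lemma 7.** *Let $W=(c,c']\subset I$, let $c'\le t\le b$, and let $Y$ be $\mathcal L_W$-measurable. Then*
$$\gamma_t(Y)\le C\sqrt{d(W)}\,\|Y\|_{30}.$$

*Proof.* Let $\Gamma$ be the least constant such that
$$\gamma_t(Y)\le\Gamma\sqrt{d(W)}\,\|Y\|^{1/13} \tag{14}$$
for all such $W,t,Y$ with $|Y|\le1$. It is finite because all deficits are positive. It suffices to prove $\Gamma\le C$. Indeed, if $\|Y\|_{30}=1$, split $Y$ according to $|Y|\le1$ and $2^{i-1}<|Y|\le2^i$, $i\ge1$. Apply (14) to the normalized pieces, and use $\sum_i2^i2^{-30(i-1)/26}<\infty$.

So let $|Y|\le1$ and $y=\|Y\|>0$. Choose $W_1<W_2$ in $W$ by (6), and let $s$ be the right end of $W_1$. For $x\ge s$, put
$$\mathcal G_x=\mathcal S_s\vee\sigma(X_{(s,x]}),\qquad Y_x=E[Y|\mathcal G_x].$$
This martingale satisfies
$$\|Y_b-Y_s\|=\gamma_s(Y)\le\Gamma\sqrt{\lambda d(W)}\,y^{1/13}. \tag{15}$$

Let $j$ be the least integer with $2^{-j/2}\le y^{1/6}/16$, and put $h=\lambda^{j+2}d(W)$. Then $h\le Cy^{-1/600}d(W)$. Among the $2^j$ subintervals of $W_2$ given by (6), one, say $(e,e']$, satisfies
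$$\|Y_{e'}-Y_e\|\le2^{-j/2}\gamma_s(Y).$$
It contains intervals $J<w$ with deficits at most $h$.

Put $k=\hat m_w/q(w)$. Let $\Theta\ge0$ be $\mathcal F_e$-measurable. Using $|\xi|=2\xi^+-\xi$, then (10), (8) and Lemma 6,
$$E[\Theta|k-1|]\le C\|\Theta\|\,\|(M_I-V(w))^+\|+C|\operatorname{Cov}(\Theta,n_w)|\le Ch\|\Theta\|_6. \tag{16}$$

Define
$$Y'=Y-Y_e,\qquad z=Y_b-Y_e,\qquad u=Y_{\tau_w}-Y_e.$$
All three are bounded by 2, and $\|Y'\|_6\le2y^{1/3}$. Under $Q_x$, for a cut $x$ of $w$, the conditional expectation of $Y'$ given $\mathcal G_b$ is $Y_x-Y_e$. So (9) gives $E[kY'\Theta]=E[ku\Theta]$ for every $\mathcal G_b$-measurable $\Theta$. For such $\Theta$ we also have $E[Y'\Theta]=E[z\Theta]$. Take $\Theta=z$ and $\Theta=u$, and apply (16) to $|Y'|$. This yields
$$\|z\|^2\le E[kuz]+Chy^{1/3},\qquad E[ku^2]\le\|z\|\|u\|+Chy^{1/3}.$$
Furthermore, $kz^2\le2z^2+8|k-1|$, so $E[kz^2]\le2\|z\|^2+Ch$. Combining these bounds with $uz\le y^{-1/6}u^2+\frac14y^{1/6}z^2$, we find
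$$\|z\|\le2y^{-1/6}\|u\|+C\sqrt h\,y^{1/12}\le\tfrac14\gamma_s(Y)+C\sqrt{d(W)}\,y^{1/13}.$$
The last step uses Doob's inequality $\|u\|\le2\|Y_{e'}-Y_e\|$.

Finally, $\gamma_t(Y)=\gamma_t(Y_b)$ and $\gamma_t(Y_s)=0$. By (4),
$$\gamma_t(Y)\le\|z\|+\gamma_t(Y_e-Y_s)\le\|z\|+3\sqrt\varepsilon\,\gamma_s(Y).$$
In view of (15), $\Gamma\le C+\Gamma/2$. ∎

### 2.4 Rare events

The preceding lemmas need higher moments. The next one supplies them for the functions that attain $r(I)$. Its last step is an interpolation argument of the kind used by Bradley and Bryc (1985).

**Lemma 8.** *Suppose that $r(I)\le3\delta$. There is a fixed power $K$ of $1/\delta$ such that*
$$E|uv|\le\delta^2\|u\|_{p'}\|v\|_p+K\|u\|_1\|v\|_1$$
*whenever $u$ is $\mathcal S_b$-measurable, $v$ is $\mathcal T_b$-measurable, $2\le p\le60$ and $1/p+1/p'=1$.*

*Proof.* Put $\kappa=\delta^{250}$. For $0<\theta\le1$, let $\chi(\theta)\le1$ be the supremum of $P(A\cap B)/\sqrt{P(A)P(B)}$ over $A\in\mathcal S_b$ and $B\in\mathcal T_b$ of probability at most $\theta$, with $0/0=0$.

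Suppose that $P(A),P(B)\le\kappa^6\theta$. Put $\alpha_t=P(A|\mathcal S_t)$ and $\beta_t=P(B|\mathcal T_t)$. Given the past up to $t$, the sections of $A$ and $B$ are events of the future $S$-variables and $T$-variables. Under the unconditional law, their correlation is at most $3\delta$. By (2),
$$P(A\cap B|\mathcal F_t)\le\alpha_t\beta_t+3\delta\sqrt{\alpha_t\beta_t}+C\sqrt\varepsilon .$$

Stop at the first time $\tau$ when $\max(\alpha_t,\beta_t)\ge\kappa^2$. This time exists on $A\cap B$. By Doob's inequality, it exists with probability at most $\kappa^{-2}(P(A)+P(B))$. Only one of the two processes moves at each site, so $\alpha_\tau\beta_\tau\le\kappa\sqrt{\alpha_\tau\beta_\tau}$.

Let $\alpha^*=\max_t\alpha_t$ and $u_0=\sqrt{\alpha^*}\,1_{\{\alpha^*\ge\kappa^6\}}$, and define $v_0$ likewise from $\beta$. Then $\sqrt{\alpha_\tau\beta_\tau}\le u_0v_0+\kappa^3$. For $\varepsilon$ small we obtain
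$$P(A\cap B)\le4\delta E[u_0v_0]+\kappa(P(A)+P(B)).$$
Now $P(u_0>s)\le P(A)/\max(s^2,\kappa^6)\le\theta$, and similarly for $v_0$. Integration over level sets gives
$$E[u_0v_0]\le\chi(\theta)\,(1+3\log(1/\kappa))^2\sqrt{P(A)P(B)}.$$
If $P(A)/P(B)\notin[\kappa,1/\kappa]$, we use instead the trivial bound $P(A\cap B)\le\sqrt{\kappa P(A)P(B)}$. Altogether, for small $\delta$,
$$\chi(\kappa^6\theta)\le\sqrt\delta\,\chi(\theta)+2\sqrt\kappa .$$
After 250 iterations, $\chi(\kappa^{1500})\le5\delta^{125}$. Put $K=\kappa^{-1500}$ and $\omega=3\delta^{125}$. Then all $A\in\mathcal S_b$ and $B\in\mathcal T_b$ satisfy
$$P(A\cap B)\le\omega(P(A)+P(B))+KP(A)P(B). \tag{17}$$

Now let $\|u\|_{p'}=\|v\|_p=1$ and $\vartheta=\omega^{1/p}$. Write
$$E|uv|=\iint P(|u|>s,|v|>t)\,ds\,dt.$$
Where $t\le\vartheta s^{p'-1}$, bound the integrand by $P(|u|>s)$. Where $s\le\vartheta t^{p-1}$, bound it by $P(|v|>t)$. These two regions contribute at most $\vartheta$.

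Elsewhere, $t<(s/\vartheta)^{p'-1}$ and $s<(t/\vartheta)^{p-1}$. There (17) contributes at most $\omega\vartheta^{1-p}+K\|u\|_1\|v\|_1$. Since $\omega\vartheta^{1-p}=\vartheta$ and $2\vartheta\le\delta^2$, the lemma follows. ∎

### 2.5 The cost of one cut

**Lemma 9.** *Suppose that $r(I)\le3\delta$. Every $W\subset I$ has a cut $x$ such that*
$$r(I)\le\max\{\delta,\ r((a,x]),\ r((x,b])\}+K_1d_I(W),$$
*where $K_1$ is a fixed power of $1/\delta$.*

*Proof.* We may assume that $r=r(I)>\delta$. Put $h=d(W)$. Let $P_S,P_T$ be the conditional expectations given $\mathcal S_b,\mathcal T_b$. In finite dimension there are centered $f,g$ of norm 1 with
$$P_Sg=rf,\qquad P_Tf=rg.$$
By Lemma 8 and duality, $r\|f\|_{60}\le\delta^2\|g\|_{60}+K$. The same holds with $f$ and $g$ interchanged. Hence
$$\|f\|_{60},\ \|g\|_{60}\le L:=2K/\delta .$$

*Choice of the cut.* Consider four martingales indexed by $t$: the conditional expectations of $f$ given $X_{S\cap(a,t]}$ and given $X_{S\cap(t,b]}$, and the corresponding two for $g$ and $T$. Call the sum of the squared norms of their increments over an interval its *mass*. Mass is additive, and $I$ has mass 4.

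Put $B_0=W$. Given $B_k=(a_k,b_k]$, use (6) to choose four subintervals in increasing order. Let $G_k$ be the first of them. Let $B_{k+1}$ be whichever of the two middle ones has the smaller mass. Then $B_k$ has mass at most $4\cdot2^{-k}$, and the four subintervals have deficits at most $\lambda^{2k+2}h$. Let $x$ be a cut common to all the $B_k$.

Let $P_S^-$ and $P_S^+$ be the conditional expectations given $X_{S\cap(a,x]}$ and $X_{S\cap(x,b]}$, and define $P_T^\pm$ likewise. Put
$$f_\pm=P_S^\pm f,\qquad g_\pm=P_T^\pm g,\qquad \Pi_S=P_S-P_S^--P_S^++E,$$
and define $\Pi_T$ in the same way. The operators $\Pi_S,\Pi_T$ are self-adjoint, with norm at most 4 on every $L^p$.

We have $f_-=\sum_{k\ge0}Y_k$, where
$$Y_0=E[f|\mathcal S_{a_0}],\qquad Y_k=E[f|\mathcal S_{a_k}]-E[f|\mathcal S_{a_{k-1}}]\quad(k\ge1).$$
Each $Y_k$ is centered and $\mathcal L_{G_k}$-measurable, and $G_k$ ends at or before $x$. Interpolating between $\|Y_k\|\le C2^{-k/2}$ and $\|Y_k\|_{60}\le2L$ gives $\|Y_k\|_{30}\le CL2^{-k/58}$.

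Apply (8) and Lemmas 6 and 7 to each term. The resulting series converge because $\lambda^2\le2^{1/100}$. For every function $v$ of $X_{(x,b]}$ we get
$$|E[f_-v]|\le CLh\|v\|_6,\qquad \gamma_x(f_-)\le CL\sqrt h. \tag{18}$$
The second bound also holds with $T$ in the definition of $\gamma_x$. Taking $v=E[f_-|X_{(x,b]}]$ in the first bound gives $\|E[f_-|X_{(x,b]}]\|\le CL\sqrt h$.

The same argument applies to $g_-$. By time reversal, using the last of the four subintervals, it applies to $f_+$ and $g_+$. Therefore
$$\|\Pi_S\varphi\|+\|\Pi_T\varphi\|\le CL\sqrt h\qquad\text{for }\varphi\in\{f_-,f_+,g_-,g_+\}. \tag{19}$$

*The part that involves both sides.* We claim that $\|\Pi_S\Pi_T\|\le\delta/2$ on $L^2$. Let $u$ be $\mathcal S_b$-measurable and $v$ be $\mathcal T_b$-measurable, both of norm 1. Put $H=K/\delta^2$, $u_1=u1_{\{|u|\le H\}}$ and $v_1=v1_{\{|v|\le H\}}$. The discarded parts have $L^1$ norm at most $1/H$. By Lemma 8 with $p=2$,
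$$\big|E[\Pi_Su\,\Pi_Tv]-E[\Pi_Su_1\,\Pi_Tv_1]\big|\le64\delta^2 .$$

Replace $\mu$ by $Q_x$, both in the last expectation and in the definitions of $\Pi_S$ and $\Pi_T$. By (2), this changes that expectation by at most $C\varepsilon H^2$. The squared norms of $u_1$ and $v_1$ under $Q_x$ are at most $1+\varepsilon H^2$.

Under $Q_x$, each of the two operators is the orthogonal projection onto a tensor product of a left and a right centered space. The covariance form between these tensor products has norm $r((a,x])\,r((x,b])\le9\delta^2$. If $\varepsilon H^2\le\delta^2$, the total is at most $C\delta^2\le\delta/2$. This proves the claim.

Put $\xi=\Pi_Sf=f-f_--f_+$ and $\eta=\Pi_Tg=g-g_--g_+$. Then
$$r\xi=\Pi_S\eta+\Pi_S(g_-+g_+),\qquad \eta=\Pi_T\eta+\Pi_T(g_-+g_+).$$
By (19) and the claim, $r\|\xi\|\le\frac\delta2\|\eta\|+CL\sqrt h$. The symmetric inequality also holds, so
$$\|\xi\|+\|\eta\|\le CL\sqrt h/\delta .$$

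*Conclusion.* We have $E[\xi f]=\|\xi\|^2-2E[f_-f_+]$. By (18), this is $O(L^2h/\delta^2)$. Moreover,
$$E[\xi g]=rE[\xi f],\qquad \|f_-\|^2+\|f_+\|^2=1-E[\xi f].$$
The corresponding statements hold for $g$ and $\eta$. Now expand
$$r=E[fg]=E[(f_-+f_+)(g_-+g_+)]+E[\xi g]+E[f\eta]-E[\xi\eta].$$
The terms $E[f_-g_+]$ and $E[f_+g_-]$ are bounded by (18). By the Cauchy–Schwarz inequality, $E[f_-g_-]+E[f_+g_+]$ is at most $\max\{r((a,x]),r((x,b])\}+CL^2h/\delta^2$. This proves the lemma. ∎

### 2.6 Proposition 4 and Theorem 1

Put $K_2=4K_1/(\lambda-1)$ and assume that $K_2\varepsilon\le\delta$. We prove by induction on the number of sites that
$$r(I)\le\delta+K_2\Phi(I)\le2\delta. \tag{20}$$
This is clear if $U(I)=0$. So let $I=(a,b]$ with $U(I)>0$, and assume (20) for shorter intervals.

Suppose, for instance, that $b\in S$. Every $\mathcal T_b$-measurable function is then $\mathcal F_{b-1}$-measurable, and (4) gives
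$$r(I)\le r((a,b-1])+3\sqrt\varepsilon\le3\delta .$$
Thus Lemma 9 applies to $I$, and to each subinterval with $U>0$.

Let $d_0=d_I(I)>0$. Call $J\subset I$ *heavy* if $d_I(J)<\lambda d_0$, and *usable* if $d_I(J)\le\lambda^3d_0$. The interval $I$ is heavy. Equation (5) for $I$ says that
$$\min_{J<J'}\max(d_I(J),d_I(J'))=\lambda d_0 .$$
So no two heavy intervals satisfy $J<J'$. In particular, empty intervals are not heavy. Any two heavy intervals share a site, and hence all of them contain a common site $i$.

Let $W_-$ be the shortest usable interval of the form $(c,i-1]$. Let $W_+$ be the shortest usable interval of the form $(i,c']$. Apply Lemma 9 in $I$ to obtain a cut $x$ of $W_-$. If $W_-$ does not exist, put $x=a$.

Next apply Lemma 9 in $(x,b]$ to obtain a cut $y$ of $W_+$, noting that $d_{(x,b]}\le d_I$. If $W_+$ does not exist, put $y=b$. If it exists but $U((x,b])=0$, any cut of $W_+$ will do. In all cases,
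$$r(I)\le\max\{\delta,\ r((a,x]),\ r((x,y]),\ r((y,b])\}+2K_1\lambda^3d_0. \tag{21}$$

We show that none of the three pieces is heavy. The outer two do not contain the site $i$. If empty intervals are usable, the middle piece is $\{i\}$. It has the same deficit as an empty interval, so it is not heavy.

Suppose instead that empty intervals are not usable and that the middle piece is heavy. By (6), it contains four disjoint nonempty usable intervals. Two of them lie on the same side of $i$. Extend the one nearer to $i$ until it is adjacent to $i$. The extension is usable, because $\Phi$ increases under inclusion. It contradicts the minimality, or the nonexistence, of $W_-$ or $W_+$.

So each piece $J$ is shorter than $I$ and satisfies $0\le\Phi(J)\le\Phi(I)-(\lambda-1)d_0$. By (21) and the induction hypothesis,
$$r(I)\le\delta+K_2\Phi(I)-K_2(\lambda-1)d_0+4K_1d_0=\delta+K_2\Phi(I).$$
This proves (20). Every restriction on $\varepsilon$ required only that it be at most a fixed power of $\delta$. Proposition 4 follows, and with it Theorem 1. ∎

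### 2.7 Theorems 2 and 3

Bradley (1983) proved the following dichotomies for a strictly stationary sequence that is mixing in the ergodic-theoretic sense:

- either $\psi_n'\to1$, or $\psi_n'=0$ for all $n$;
- either $\psi_n^*\to1$, or $\psi_n^*=\infty$ for all $n$.

The condition $\psi_m'>0$ makes the tail σ-fields trivial, and so implies mixing (Bradley, 2005, Section 2.5). Theorem 2 now follows from Theorem 1.

For Theorem 3, put $\sigma_n^2=ES_n^2$. Choose $m$ with $\rho_m^*<1$, and put $\kappa^2=(1+\rho_m^*)/(1-\rho_m^*)$. Let $Z_i$ be centered functions of blocks at mutual distances at least $m$. Changing the signs of some of the $Z_i$ changes $\|\sum Z_i\|$ by a factor between $1/\kappa$ and $\kappa$. Averaging over signs, as in Bradley (1992), gives
$$\kappa^{-2}\sum\|Z_i\|^2\le\Big\|\sum Z_i\Big\|^2\le\kappa^2\sum\|Z_i\|^2 .$$
Divide $S_n$ into alternating blocks of lengths $k\ge m$ and $m$, and apply this to each of the two families. We obtain
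$$\frac{\sigma_k/\kappa-\kappa\sigma_m}{\sqrt{k+m}}\le\liminf_n\frac{\sigma_n}{\sqrt n}\le\limsup_n\frac{\sigma_n}{\sqrt n}\le\frac{\kappa(\sigma_k+\sigma_m)}{\sqrt{k+m}} .$$
Since $\sigma_k\to\infty$, the left side is positive for large $k$. Letting $k\to\infty$ along a subsequence that attains the lower limit, and then $m\to\infty$, shows that the upper and lower limits agree.

Finally, $X$ is φ-mixing. Peligrad (1985) proved the weak invariance principle for every centered, square integrable, strictly stationary φ-mixing sequence with $\liminf\sigma_n^2/n>0$. This completes the proof. ∎

## 3. Examples and remarks

**Example 10.** Let $X$ be strictly stationary with a continuous marginal distribution. Suppose that there are $m\ge1$ and $a>0$ with the following property. For every $k$, the copula of
$$(X_{-k},\dots,X_0,\ X_m,\dots,X_{m+k})$$
is a mixture that gives weight at least $a$ to the product of the copulas of the two blocks. Then $\psi_m'\ge a$, by a monotone class argument. So Theorem 2 applies, and so does Theorem 3 under its moment and variance assumptions.

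For a Markov chain, this condition reduces to the bound $c_m\ge a$ of Longla (2015) on the density of the absolutely continuous part of the copula of $(X_0,X_m)$. In that case $1-\psi_n'$ decays exponentially, and Theorem 1 recovers the exponential decay of $\rho_n^*$.

**Example 11.** The exponent in Theorem 1 cannot exceed $1/2$, even for a mixture that contains the independence copula. Fix $\varepsilon,p\in(0,1)$, and let $X_1,X_2$ be independent and uniform on $[0,1]$. If $X_2\le p$, put $X_3=X_1$ with probability $\varepsilon$. In all other cases, let $X_3$ be a new uniform variable. Let the remaining $X_k$ be independent.

Both $(X_1,X_2)$ and $(X_2,X_3)$ have the independence copula, and the law of the triple dominates $1-\varepsilon$ times Lebesgue measure. Hence $\psi_1'\ge1-\varepsilon$. On the other hand, the events $\{X_1=X_3\}$ and $\{X_2\le p\}$ have correlation
$$\sqrt{\frac{\varepsilon(1-p)}{1-\varepsilon p}},$$
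which tends to $\sqrt\varepsilon$ as $p\to0$. Thus the linear bound by $1-\psi_n'$, which holds for the maximal correlation between past and future, fails for interlaced sets, even up to a constant factor.

**Conclusion.** In the hierarchy of Bradley (2005, Section 2.1), every condition that is strictly stronger than φ-mixing implies interlaced ρ-mixing. The proof uses the pointwise bound (1) in both directions of time, so it does not apply under φ-mixing alone. The exponent $c$ that it produces is very small. We do not know whether $c=1/2$ is admissible.
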